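# A note on the coverage of bootstrap kernel density bands with arbitrarily small re-sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask in which direction the bootstrap errs when the maximal deviation of a kernel density estimator is re-sampled with too few points. We consider a smooth compactly supported kernel, a density that is positive and Lipschitz near a cube in $\mathbb R^d$, and a bandwidth $n^{-\delta}$ with $0<\delta<1/d$. We show that the two-sided band for the smoothed density, calibrated by the non-studentized bootstrap, undercovers by at most a power of $1/n$. This holds simultaneously for all re-sample sizes above an explicit constant, which is often 1, so any data-driven choice among these sizes is valid. For the studentized bootstrap the answer depends on the kernel, and the coverage can tend to zero.

**Keywords:** Kernel, $m$ out of $n$ bootstrap, conservative band, Poisson field, Kac–Rice formula.

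## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. random vectors in $\mathbb R^d$ with law $F$ and density $f$, and let $f_n(t)=(nh^d)^{-1}\sum_{i=1}^nK((t-X_i)/h)$ be the kernel estimator of $f$. Uniform confidence bands rest on the law of the maximal deviation of $f_n$. Its double-exponential limit (Bickel and Rosenblatt (1973)) is approached only logarithmically (Konakov and Piterbarg (1984), Hall (1991)), whereas bootstrap methods attain polynomial rates (Neumann (1998), Chernozhukov et al. (2014)). For $d=1$, Mojirsheibani (2021) showed that the unconditional bootstrap law keeps a polynomial rate with re-samples of size $m\ll n$ and the original bandwidth, provided that $mh$ grows like a power of $n$. He proposed to choose $m$ by successive differences, following Bickel and Sakov (2008).

Nothing guarantees that such a rule picks a large enough $m$. His simulation has $n=10^6$ and selects $m\approx1400$. With $h=n^{-1/5}$, say, this gives $mh\approx88$, which is less than $(\log n)^2$. It is therefore natural to ask: *if $m$ is too small, is the band merely too wide, or can it be invalid?*

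Under the assumptions of Section 2.1, we show that the non-studentized bootstrap errs on the safe side, up to a polynomially small term, with no growth condition on $m$. This holds in every dimension and includes kernels that take negative values. The studentized bootstrap has the same property under a condition on the kernel, and for some smooth nonnegative kernels its coverage can tend to zero.

The earlier guarantees known to us require the effective sample size, here $mh^d$, to dominate a power of $\log n$. Two-sided approximations cannot avoid such a condition (see Theorem 2). Deng (2020) obtains one-sided guarantees for high-dimensional maxima, but he inflates the quantile and needs the sample size to dominate the logarithm of the dimension. We need neither. The principle that a one-sided comparison of distribution functions suffices for valid re-sampling is developed by Romano and Shaikh (2012).

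Our proofs use a tilted Kac–Rice formula. This device comes from Rabinowitz and Siegmund (1997) and Chamandy et al. (2008), who use it to approximate tail probabilities. Our task is to determine the sign of the total non-Gaussian correction, uniformly in $m$.

## 2 Main results

### 2.1 The setup and the background

Let $T\subset\mathbb R^d$ be a compact cube with sides parallel to the axes.

**Assumption (A).** The density $f$ is Lipschitz and bounded away from zero on a neighborhood of $T$.

**Assumption (B).** The kernel $K$ vanishes outside $[-1,1]^d$, satisfies $\int K=1$, and has Lipschitz second derivatives on $\mathbb R^d$.

**Assumption (C).** $h=n^{-\delta}$ with $0<\delta<1/d$.

Assumption (B) asks for more smoothness than Mojirsheibani (2021) does. It admits the triweight kernel and its higher-order versions. Put $\mu_j=\int K^j$, $\lambda=\mu_2$ and $p=F(T)\in(0,1)$. Let $f_{mn}$ be the kernel estimator, with the same $h$, computed from $m$ independent draws from the empirical law $F_n$. Write $P^*$ for probability given the data. Define

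$$S_n=\sup_T\frac{\sqrt{nh^d}\,|f_n-Ef_n|}{\sqrt{\lambda f}},\qquad \widehat S_n=\sup_T\frac{\sqrt{nh^d}\,|f_n-Ef_n|}{\sqrt{\lambda f_n}},$$

$$S_{mn}=\sup_T\frac{\sqrt{mh^d}\,|f_{mn}-f_n|}{\sqrt{\lambda f_n}},\qquad \widehat S_{mn}=\sup_T\frac{\sqrt{mh^d}\,|f_{mn}-f_n|}{\sqrt{\lambda f_{mn}}}.$$

A statistic is set to $+\infty$ if the function under the root in its denominator is not positive throughout $T$. For $d=1$ these are the four statistics of Mojirsheibani (2021), up to a common affine map.

Fix $\alpha\in(0,1)$, and let $q_m$ and $\widehat q_m$ be the $(1-\alpha)$-quantiles of $S_{mn}$ and $\widehat S_{mn}$ under $P^*$. The band $f_n\pm q\{\lambda f_n/(nh^d)\}^{1/2}$ covers $Ef_n$ on $T$ when $\widehat S_n\le q$.

**Theorem 1** *Suppose that (A), (B) and (C) hold. There are constants $\beta,C>0$ and events $\Omega_n$, determined by the data, with $P(\Omega_n)\ge1-C/n$, on which*

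$$P^*\{S_{mn}\le u\}\le\max\big[P\{S_n\le u\},\,(1-p)^m\big]+Cn^{-\beta}\quad\text{for all } m\ge1,\ u\in\mathbb R. \tag{1}$$

*The same holds with $\widehat S_n$ in place of $S_n$. Moreover, if $m_\alpha$ is the least $m$ with $(1-p)^m<1-\alpha$, then*

$$P\Big\{\widehat S_n\le\inf_{m\ge m_\alpha}q_m\Big\}=1-\alpha+O(n^{-\beta}). \tag{2}$$

*If instead $m$ is fixed and $(1-p)^m>1-\alpha$, then $P\{\widehat S_n\le q_m\}\to0$.*

Thus one may try every $m\ge m_\alpha$ and report the narrowest band. Note that $m_\alpha=1$ whenever $p>\alpha$. The next result shows that (1) covers a range in which the bootstrap is inconsistent, and that in part of this range the band still has the right width to first order. Put $u_*=\{2d\log(1/h)\}^{1/2}$.

**Theorem 2** *Suppose that (A), (B) and (C) hold, and let $m=m(n)\ge m_\alpha$.*

*(i) If $mh^d=o(\log^2n)$, then $P\{\widehat S_n\le q_m\}\to1$.*

*(ii) If $mh^d/\log n\to\infty$, then $q_m/u_*\to1$ in probability.*

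The scale in (ii) is the familiar one at which Poisson rate functions replace Gaussian ones; see Deheuvels and Mason (1992). For the studentized bootstrap define, for $x>0$,

$$I(x)=\sup_{\theta\in\mathbb R}\Big\{\theta x-\int(e^{\theta K}-1)\Big\},\qquad J(x)=\frac{(x-1)^2}{2\lambda x}.$$

**Theorem 3** *Suppose that (A), (B) and (C) hold.*

*(i) If $\mu_3\ne3\lambda^2$ and $\min\{I(x),I(1/x)\}<J(x)$ for all $x>1$, then on $\Omega_n$*

$$P^*\{\widehat S_{mn}\le u\}\le P\{\widehat S_n\le u\}+Cn^{-\beta}\quad\text{for all } m\ge1,\ u\in\mathbb R.$$

*(ii) If $\min\{I(x),I(1/x)\}>J(x)$ for some $x>1$ and $f$ is constant on $T$, then $P\{\widehat S_n\le\widehat q_m\}\to0$ for some $m\asymp h^{-d}\log n$.*

*(iii) If $\mu_3=3\lambda^2$ and $\mu_4<15\lambda^3$, then $P\{\widehat S_n\le\widehat q_m\}\to0$ for $m=\lceil h^{-d}(\log n)^{5/4}\rceil$.*

Section 3 gives kernels of each type.

### 2.2 Preliminary results

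Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $m$ or $n$. Put $M=mh^d$ and

$$\Delta=1/\lceil h^{-\gamma}\rceil,\qquad L=\lceil h^{-\zeta}\rceil,\qquad\tau=1/L,\qquad\eta=\zeta/4,\qquad\beta=\delta\eta/2.$$

Here $\gamma\in(0,1/2)$ is so small that $nh^d\Delta^{d+2}\ge n^c$, and the small constant $\zeta\in(0,\gamma/4)$ is fixed in the proof of Lemma 6. Unless stated otherwise, the level $u$ lies within a bounded distance of

$$\mathcal U=\{u>0:\ h^{d+\eta}\le e^{-u^2/2}\le h^{d-\eta}\},$$

so that $u^2\asymp\log n$. Let $k=K/\sqrt\lambda$ and $\Sigma=\int\nabla k\nabla k^\top$, and let $H_j$ be the monic Hermite polynomials for the standard normal law. Put

$$\nu(u)=\frac{(\det\Sigma)^{1/2}}{(2\pi)^{(d+1)/2}}H_{d-1}(u)e^{-u^2/2},\qquad\Theta(u)=2|T|h^{-d}\nu(u),\qquad G(u)=e^{-\Theta(u)}.$$

Then $|\nu'|\le Cu\nu$ and $0<G'\le Cu$. At the left and right ends of $\mathcal U$, the function $G$ is within $Cn^{-\beta}$ of 0 and 1, respectively. For $d=1$ it is the accompanying law of Konakov and Piterbarg (1984).

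**Regular laws.** Call a law $Q$ *regular* if $Q(A)=f(x)|A|(1+O(\Delta))$, $x\in A$, for all cubes $A$ of the grid $h\Delta\mathbb Z^d$ in a fixed small neighborhood of $T$. The law $F$ is regular. Let $\Omega_n$ be the event that $|F_n(A)/F(A)-1|\le\Delta$ for all these cubes. Bernstein's inequality gives $P(\Omega_n^c)\le C/n$, and $F_n$ is regular on $\Omega_n$.

Fix a regular $Q$ and rescale space by $1/h$, writing $Q_h=Q(h\,\cdot)$. A *cell* is a unit cube of $\mathbb Z^d$. For a configuration of points $s_i$ put

$$N(t)=m\!\int\! K(t-s)\,Q_h(ds),\qquad Z(t)=\frac{\sum_ik(t-s_i)-N(t)/\sqrt\lambda}{\sqrt{N(t)}}.$$

Regularity gives $N(t)=Mf(ht)(1+O(\Delta))$ near $T/h$. Under $P_m$ the configuration consists of $m$ independent draws from $Q_h$. Under $P^\circ$ it is a Poisson process with mean measure $mQ_h$.

**Exits.** We treat two cases together:

$$y(z)=z\quad\text{(plain)},\qquad y(z)=\tfrac12\sqrt\lambda\,z^2+z\sqrt{1+\lambda z^2/4}\quad\text{(studentized)}.$$

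With $\varepsilon=N(t)^{-1/2}$, say that $Z$ has an *exit* at $t$, at level $u$, if

$$Z(t)>v_+\quad\text{or}\quad -Z(t)>v_-,\qquad\text{where } v_\pm=\pm y(\pm\varepsilon u)/\varepsilon. \tag{3}$$

Let $A_u$ be the event that there is no exit in $T/h$. For $Q=F_n$ we have $f_{mn}/f_n=1+\sqrt\lambda\,\varepsilon Z$. Hence $A_u=\{S_{mn}\le u\}$ in the plain case. Solving $Z^2\le u^2(1+\sqrt\lambda\,\varepsilon Z)$ shows that $A_u=\{\widehat S_{mn}\le u\}$ in the studentized case.

Let $\Lambda(\theta)=\int(e^{\theta k}-1-\theta k)$, let $\Lambda^*$ be its Legendre transform, and put

$$g(z)=z^2/2-\Lambda^*(y(z)).$$

Near zero, $g(z)=g_3z^3+g_4z^4+O(|z|^5)$. Call a case *favorable* if both of the following hold:

- $g_3\neq0$ or $g_4>0$.
- For every $z_0$ there are $c,C$ such that, for $0<z\le z_0$, one of $z'=\pm z$ satisfies $g(z')\ge cz^4$ and $y(z')\in\Lambda'([-C,C])$.

**Lemma 1** *The plain case is always favorable. The studentized case is favorable under the conditions of Theorem 3(i).*

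*Proof.* With $\kappa_j=\int k^j$,

$$\Lambda^*(y)=y^2/2-\kappa_3y^3/6-(\kappa_4-3\kappa_3^2)y^4/24+O(|y|^5).$$

In the plain case $g_3=\kappa_3/6$, and $g_4=\kappa_4/24>0$ if $\kappa_3=0$. Replacing $k$ by $-k$ exchanges $g(z)$ and $g(-z)$, so suppose $\kappa_3\ge0$. For $\theta>0$, the inequalities $e^x\ge1+x$ and $e^x>1+x+x^2/2+x^3/6$, $x\ne0$, give

$$\Lambda''(\theta)\ge1,\qquad\Lambda(\theta)>\theta^2/2.$$

So for $z>0$ the equation $\Lambda'(\theta)=z$ has a root in $(0,z]$, and $\Lambda^*(z)<\theta z-\theta^2/2\le z^2/2$. Thus $g$ is continuous and positive on $(0,\infty)$. With the expansion at zero, this proves the claim.

In the studentized case $x(z)=1+\sqrt\lambda\,y(z)$ increases from 0 to $\infty$, and satisfies $x(-z)=1/x(z)$ and $J(x(z))=z^2/2$. Also $I(x)=\Lambda^*((x-1)/\sqrt\lambda)$. Hence $g(z)=J(x(z))-I(x(z))$, and near zero, with $y=y(z)$,

$$g(z)=\frac{\kappa_3-3\sqrt\lambda}{6}\,y^3+\frac{\kappa_4-3\kappa_3^2+12\lambda}{24}\,y^4+O(|y|^5). \tag{4}$$

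The range of $\Lambda'(\theta)=\int ke^{\theta k}-\lambda^{-1/2}$ contains $(-\lambda^{-1/2},\infty)$, which is the range of $y$. Therefore $g$ is smooth on $\mathbb R$. The conditions of Theorem 3(i) say that $g_3\ne0$ and that $\max\{g(z),g(-z)\}>0$ for $z>0$. Compactness completes the proof. □

**Lemma 2** *For all $m$, $P_m(A_u)\le CP^\circ(A_u)$. If $M\ge1$, then $|P_m(A_u)-P^\circ(A_u)|\le Ch^{d/4}$.*

*Proof.* The event $A_u$ depends only on the points in the $O(h^{-d})$ cells within sup-distance 1 of $T/h$. Let $R$ be the number of these points, and let $p'=p+o(1)$ be the $Q_h$-mass of these cells. On these cells, $dP_m/dP^\circ$ equals

$$\rho(R)=\frac{\operatorname{Poi}_{m(1-p')}(m-R)}{\operatorname{Poi}_m(m)},$$

where $\operatorname{Poi}_a$ is the Poisson mass function with mean $a$. This function is at most $Ca^{-1/2}$ and its increments are at most $C/a$. So $\rho$ is bounded, which proves the first claim, and $\rho$ has Lipschitz constant $Cm^{-1/2}$.

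Next, $P_m(A_u)-P^\circ(A_u)=\operatorname{Cov}^\circ(1_{A_u},\rho(R))$. Let a superscript $j$ indicate that the points in cell $j$ are replaced by an independent copy. Expanding both variables in martingale differences over the cells, and using the inequalities of Hölder and Jensen, gives

$$|\operatorname{Cov}^\circ(1_{A_u},\rho(R))|\le\sum_j\|1_{A_u}-1^j_{A_u}\|_{4/3}\,\|\rho(R)-\rho(R^j)\|_4.$$

The last factor is at most $C(M/m)^{1/2}=Ch^{d/2}$. Let $a_j$ be the probability that there is an exit in $T/h$ and that all such exits lie within sup-distance 1 of cell $j$. The first factor is at most $(2a_j)^{3/4}$. These events have bounded overlap, so $\sum_ja_j\le C$, and therefore $\sum_ja_j^{3/4}\le Ch^{-d/4}$. □

We next pass to a stationary field. Let $\Pi$ be a Poisson process of constant intensity $N=\varepsilon^{-2}\ge1$, and put

$$W(\varphi)=\varepsilon\int\varphi\,(d\Pi-N\,ds),\qquad Z^\circ(t)=W(k(t-\cdot)).$$

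Exits of $Z^\circ$ are defined by (3) with this constant $\varepsilon$. The following coupling pairs nearby points, as in Neumann (1998).

**Lemma 3** *Let $M\ge a_0u^2$ for a fixed $a_0>0$, and let $B$ be a lattice cube of side $L$ that meets $T/h$. There is a constant $N$, equal to $Mf(ht)(1+O(\Delta))$ for all $t\in B$, and a coupling of $Z$ under $P^\circ$ with $Z^\circ$, such that outside an event of probability $n^{-2}$, at every $t\in B$,*

$$Z^\circ\text{ exits at level }u+C\tau\ \Longrightarrow\ Z\text{ exits at level }u\ \Longrightarrow\ Z^\circ\text{ exits at level }u-C\tau.$$

*Proof.* Let $B^+$ be the concentric cube of side $L+2$, and let $N=mQ_h(B^+)/|B^+|$. Spread the mass of $mQ_h$ uniformly within each cube of $\Delta\mathbb Z^d$. The resulting density on $B^+$ is $N(1+O(\Delta))$. The triangular quantile transformation (the Knothe–Rosenblatt map) carries $N\,ds$ to this density and moves points by $O(L\Delta)$, because all marginal and conditional densities are uniform up to a factor $1+O(\Delta)$. Composing with a map inside each small cube gives $\Phi:B^+\to B^+$ that carries $N\,ds$ to $mQ_h$, with $|\Phi(s)-s|\le CL\Delta$.

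Take the points of $Z$ in $B^+$ to be the images under $\Phi$ of those of $\Pi$. Then on $B$

$$Z=(1+O(\Delta))(Z^\circ+D),\qquad D(t)=W\big(\{k(t-\Phi(\cdot))-k(t-\cdot)\}1_{B^+}\big).$$

The integrand of $D$ and its $t$-gradient are $O(L\Delta)$ and have supports of bounded volume. By the inequalities of Rosenthal and Sobolev, the supremum of $|D|$ over a cell has $L^r$ norm at most $C_rL\Delta$ for each $r>d+1$. Likewise, that of $|Z^\circ|$ has norm at most $C_r$. Since $L\Delta/\tau\le Ch^{\gamma/2}$, Markov's inequality with large $r$ gives $\sup_B|Z-Z^\circ|\le\tau$ outside probability $n^{-2}$.

Finally, $\varepsilon u$ is bounded. Hence $v_\pm$ changes by $O(u\Delta)=O(\tau)$ when $N(t)$ is replaced by $N$, and $\partial v_\pm/\partial u=y'(\pm\varepsilon u)\ge c$. □

**Lemma 4** *Let $\varphi_\omega$, $\omega\in E\subset\mathbb R^r$, be uniformly bounded functions with supports of bounded volume. Suppose that $E$ has bounded diameter and $\|\varphi_\omega-\varphi_{\omega'}\|_\infty\le C|\omega-\omega'|$. There is a set $E_0\subset E$ of at most $Cu^{2r}$ points such that*

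$$P\Big\{\sup_EW(\varphi_\omega)>\max_{E_0}W(\varphi_\omega)+C\Big\}\le Ce^{-u^2}.$$

*If also $\|\varphi_\omega\|_2\le\sigma$ and $\varepsilon u\to0$, then for fixed $b,\sigma>0$*

$$P\Big\{\sup_EW(\varphi_\omega)\ge bu\Big\}\le e^{-(1+o(1))b^2u^2/(2\sigma^2)}+Ce^{-u^2}.$$

*Proof.* Bernstein's inequality reads

$$P\{W(\varphi)\ge x\}\le\exp\{-x^2/(2\|\varphi\|_2^2+\varepsilon\|\varphi\|_\infty x)\}.$$

Let $E_j$ be a $u^{-2}4^{-j}$-net of $E$ with at most $(Cu^24^j)^r$ points. Link each point of $E_{j+1}$ to a nearest point of $E_j$. For a large constant $b_0$, the increment of $W$ along a link exceeds $b_02^{-j}$ with probability at most $\exp(-cb_02^ju^2)$. Summing over all links proves the first claim. Bernstein's inequality on $E_0$ then proves the second. □

In particular, Lemmas 3 and 4 show that in the plain case, if $M/u^2\to\infty$, each cell meeting $T/h$ satisfies

$$P^\circ\{\text{exit in the cell}\}\le e^{-(1+o(1))u^2/2}+n^{-2}. \tag{5}$$

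We now count high peaks. Let $w(x)=\min\{1,\max(0,x)\}$, and let $\chi=\tau^{-d}\chi_1(\cdot/\tau)$, where $\chi_1$ is a smooth probability density supported in the unit ball. For a field $Y$ put

$$\Psi(Y,v;t)=\det(-\nabla^2Y(t))\;\chi(\nabla Y(t))\;w\big((Y(t)-v)/\tau\big).$$

Let $\nu_\pm=E\Psi(\pm Z^\circ,v_\pm;0)$. Let $\nu_0=E\Psi(Y,u;0)$, where $Y$ is the centered Gaussian field with the covariance of $Z^\circ$. For this field, $\nabla Y(0)\sim N(0,\Sigma)$ is independent of $(Y(0),\nabla^2Y(0))$, and

$$E[\det(-\nabla^2Y(0))\mid Y(0)=x]=H_d(x)\det\Sigma;$$

see Adler and Taylor (2007, Section 11.7). Integration in $x$ gives

$$\nu_0=\nu(u)(1+O(\tau u)). \tag{6}$$

**Lemma 5** *There is a bounded quantity $a=a(n,u)$, not depending on $\varepsilon$, such that uniformly for $z=\varepsilon u\le u^{-1/4}$,*

$$\nu_\pm=\nu_0\exp\{g(\pm z)/\varepsilon^2\pm az+O(z^2+n^{-1})\}. \tag{7}$$

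*In a favorable case, $\nu_++\nu_-\ge2\nu_0\exp\{cu^2z^2-C/n\}$ in this range.*

*Proof.* Let $\mathbf k=(k,\nabla k,(\partial_{ij}k)_{i\le j})$. The vector formed by $Z^\circ(0)$ and its first two derivatives has log-Laplace transform

$$\varepsilon^{-2}\int(e^{\varepsilon\xi\cdot\mathbf k}-1-\varepsilon\xi\cdot\mathbf k).$$

Passing to $-Z^\circ$ amounts to changing the sign of $\varepsilon$. We therefore let $\varepsilon$ and $z$ have either sign, and compute $E\Psi(Z^\circ,v;0)$ with $v=y(z)/\varepsilon$.

*Tilting.* Let $\Lambda'(\theta)=y(z)$. The ratio $b=\theta/z$ is a smooth function of $z$ that equals 1 at zero. Tilt the law by $\exp\{buZ^\circ(0)-\Lambda(\theta)/\varepsilon^2\}$. After an integration by parts, the tilted mean of the vector is

$$\varepsilon^{-1}\int\mathbf k\,(e^{\theta k}-1)=(v,\,0,\,-bu\Sigma_\theta),\qquad\Sigma_\theta=\int\nabla k\nabla k^\top e^{\theta k}.$$

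Let $V=(V_0,V_1,V_2)$ be the vector minus this mean. Then

$$E\Psi(Z^\circ,v;0)=u^{d-1}e^{-u^2/2+g(z)/\varepsilon^2}\,E_\theta\psi_z(V), \tag{8}$$

where

$$\psi_z(V)=ue^{-buV_0}\,w(V_0/\tau)\,\chi(V_1)\det(b\Sigma_\theta-V_2/u).$$

Fix an integer $r>d+d(d+1)/2$. Integrating first over $V_0\ge0$ and $V_1$ gives

$$\int|\partial_z^j\psi_z(x)|\,(1+|x|)^{-r}dx\le C,\qquad j=0,1,2. \tag{9}$$

The local Lipschitz constant of $\psi_z$ is at most $Cn(1+|x|)^d$, and $V$ has bounded moments. Adding to $V$ an independent $N(0,\sigma^2\mathrm{Id})$ vector, with $\sigma=n^{-2}$, therefore changes $E_\theta\psi_z(V)$ by $O(1/n)$.

*A local expansion.* We claim that the density $p_\theta$ of the perturbed vector satisfies

$$\sup_x\,(1+|x|)^r\,\big|p_\theta(x)-\phi_\theta(x)\{1+\varepsilon R_\theta(x)\}\big|\le C(\varepsilon^2+n^{-1}). \tag{10}$$

Here $\phi_\theta$ is the centered normal density with covariance $C_\theta=\int\mathbf k\mathbf k^\top e^{\theta k}$, and $R_\theta$ is a cubic polynomial whose coefficients are smooth in $\theta$.

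For a unit vector $e$, the function $e\cdot\mathbf k$ is Lipschitz and compactly supported. It is not identically zero, because its Fourier transform is a nonzero polynomial times that of $k$. By compactness $\max|e\cdot\mathbf k|\ge2c_1>0$ for all $e$, and $C_\theta$ is positive definite. Thus $|e\cdot\mathbf k|$ covers $[0,c_1]$ on every line parallel to the first axis that passes close enough to its maximizer. Changing variables along these lines gives

$$\int(1-\cos\xi\cdot\mathbf k)\ge c\int_0^{c_1}(1-\cos|\xi|x)\,dx\ge c\min(|\xi|^2,1).$$

The characteristic function of $p_\theta$ is

$$\exp\Big\{\varepsilon^{-2}\int(e^{i\varepsilon\xi\cdot\mathbf k}-1-i\varepsilon\xi\cdot\mathbf k)e^{\theta k}-\sigma^2|\xi|^2/2\Big\}.$$

The exponent has gradient $O(|\xi|)$ and bounded higher derivatives. So the characteristic function and its derivatives up to order $r$ are bounded by

$$C(1+|\xi|)^r\exp\{-c\min(|\xi|^2,\varepsilon^{-2})-\sigma^2|\xi|^2/2\}.$$

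For $|\xi|\le|\varepsilon|^{-1/4}$, Taylor's formula shows that it differs from

$$e^{-\xi^\top C_\theta\xi/2}\Big\{1+\frac\varepsilon6\int(i\xi\cdot\mathbf k)^3e^{\theta k}\Big\}$$

by $O((\varepsilon^2+\sigma^2)e^{-c|\xi|^2})$, and the same holds for these derivatives. Over the remaining $\xi$, the absolute integrals of both functions and their derivatives are $O(\varepsilon^2+n^Ce^{-c/\varepsilon^2})$. Since $\varepsilon^{-2}\ge u^{5/2}\ge c(\log n)^{5/4}$, Fourier inversion proves (10).

*Conclusion.* By (9) and (10),

$$E_\theta\psi_z(V)=\Xi_0(z)+\varepsilon\,\Xi_1(z)+O(\varepsilon^2+n^{-1}),$$

where $\Xi_0=\int\psi_z\phi_\theta$ and $\Xi_1=\int\psi_z\phi_\theta R_\theta$ are bounded together with two derivatives in $z$. The Gaussian version of (8), with (6), gives $\Xi_0(0)=\nu_0u^{1-d}e^{u^2/2}\asymp1$. As $\varepsilon=z/u$, we obtain (7) with $a=\{\Xi_0'(0)+\Xi_1(0)/u\}/\Xi_0(0)$.

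Adding the two cases of (7) gives

$$\log\frac{\nu_++\nu_-}{2\nu_0}=\log\cosh\{(g_3+o(1))u^2z\}+(g_4+o(1))u^2z^2+O(1/n).$$

If $g_3\ne0$, the first term is at least $c\min(u^4z^2,u^2z)$, which is of larger order than $u^2z^2$. Otherwise $g_4>0$, and the first term is nonnegative. □

**Lemma 6** *Let $\pi(u)$ be the probability that $Z^\circ$ has an exit at level $u$ in a cube of side $L$, and let $z=\varepsilon u$.*

*(i) In a favorable case, for any fixed $z_0$ and all $0<z\le z_0$,*

$$1-\pi(u)\le\exp\big\{-2L^d\nu(u)(1-C\tau u)\,e^{cu^2z^2}\big\}.$$

*(ii) If $u^2z\le\tau$, then $\pi(u)\le2L^d\nu(u)(1+C\tau u)$.*

*Proof.* Suppose first that $z\le u^{-1/4}$, so that $v_\pm=u(1+o(1))$. Let $B$ be a cube of side $L$ or $L+2$. For a small $b\in(0,1)$ and all unit vectors $e$,

$$\|k+b\,\partial_e^2k\|_2^2=1-2b\|\partial_ek\|_2^2+b^2\|\partial_e^2k\|_2^2\le1-c_2,\qquad c_2>0.$$

Choose $\vartheta\in(0,1/3)$ with $(1-3\vartheta)^2>1-c_2$, a large constant $b_1\geq 1$, and $r_0=\vartheta/(2b_1)$. Call a configuration *bad* if one of the following occurs in $B$:

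1. For some $t$, some $e$ and some sign, $\pm Z^\circ(t)\ge(1-2\vartheta)u$ and $\pm\partial_e^2Z^\circ(t)\ge-\vartheta u$.
2. For some $t$, $|\nabla Z^\circ(t)|>b_1u$.
3. For some $s,t$ with $|s-t|\ge r_0$, both $|Z^\circ(s)|$ and $|Z^\circ(t)|$ are at least $\min(v_+,v_-)$.

The first event implies $|Z^\circ(t)+b\,\partial_e^2Z^\circ(t)|\ge(1-3\vartheta)u$. For the third, note that $\|k(s-\cdot)\pm k(t-\cdot)\|_2^2\le4-c$ when $|s-t|\ge r_0$. Applying Lemma 4 to cells and to pairs of cells gives

$$P(\text{bad})\le CL^{2d}e^{-(1+c_0)u^2/2},$$

where $c_0>0$ depends only on $K$.

Consider

$$\mathcal N=\int_B\{\Psi(Z^\circ,v_+;t)+\Psi(-Z^\circ,v_-;t)\}\,dt,\qquad E\mathcal N=|B|(\nu_++\nu_-).$$

It vanishes if there is no exit in $B$. Suppose that the configuration is not bad and has an exit at $t_0$, say with $Z^\circ(t_0)>v_+$. All exits in $B$ then lie in the convex set $B\cap\{|t-t_0|\le r_0\}$. On this set $Z^\circ\ge(1-2\vartheta)u$, and hence $\nabla^2Z^\circ\le-\vartheta u\,\mathrm{Id}$. So $\nabla Z^\circ$ is injective there, and a change of variables gives $0\le\mathcal N\le\int\chi=1$.

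Suppose in addition that there is an exit at level $u+3\tau$ at distance at least 1 from $\partial B$. The maximizer $t^*$ of $Z^\circ$ on $B$ then satisfies $Z^\circ(t^*)>v_++2\tau$, and the ball $|t-t^*|\le r_0$ lies in $B$. The Hessian bound holds on this ball too. For $|\xi|\le\tau$, it forces $Z^\circ(t)-\xi\cdot t$ to have an interior maximum in the ball. At that point $\nabla Z^\circ=\xi$ and $Z^\circ\ge Z^\circ(t^*)-\tau r_0>v_++\tau$. Hence $\mathcal N=1$.

For every $r$ we have $\|\mathcal N\|_r\le C_rL^d\tau^{-d}$. Hölder's inequality gives

$$E[1+|\mathcal N|;\,\text{bad}]\le CL^{4d}e^{-(1+c_0/2)u^2/2}\le C\tau\nu(u),$$

once $\zeta$ is small enough. This fixes $\zeta$. Taking the two sizes of $B$ in turn, we conclude that

$$\pi(u)\ge L^d(\nu_++\nu_-)-C\tau\nu(u),\qquad\pi(u+3\tau)\le(L+2)^d(\nu_++\nu_-)+C\tau\nu(u).$$

By (6) and Lemma 5, the first inequality proves (i) in the present range. The second, applied at $u-3\tau$, proves (ii).

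Now let $u^{-1/4}<z\le z_0$. Choose the sign supplied by the definition of a favorable case, and write $Y=\pm Z^\circ(0)$ and $v=v_\pm$ accordingly. Tilt $Y$ to have mean $v+C_1$. Since $\varepsilon\to0$, the required parameter $\theta$ exists and satisfies $|\theta|\le Cz$. The tilted variance $\Lambda''(\theta)$ is bounded. For a large constant $C_1$, Chebyshev's inequality shows that $v<Y<v+2C_1$ with tilted probability at least $1/2$. Undoing the tilt, and using $|\theta|/\varepsilon\le Cu$, gives

$$P\{Y>v\}\ge\exp\{-u^2/2+g(\pm z)/\varepsilon^2-Cu\}\ge\exp\{-u^2/2+cu^2z^2-Cu\}.$$

The cube contains $cL^d$ points at which the values of $Z^\circ$ are independent. Since $u^2z^2\ge u^{3/2}$, part (i) follows with a smaller $c$. □

### 2.3 Proofs of the theorems

**PROOF OF THEOREM 1**

We work in the plain case with a regular $Q$. The constant $a_0\in(0,1)$ is chosen in Step 2.

*Step 1: $M\ge a_0u^2$.* Pack $T/h$ with lattice cubes of side $L$, separated by gaps of width 2. There are $|T|(hL)^{-d}(1+O(\tau))$ such blocks, and under $P^\circ$ the restrictions of $Z$ to them are independent. In each block $z^2\asymp u^2/M$. Lemmas 1, 2, 3 and 6(i) give

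$$P_m(A_u)\le\exp\big\{-\Theta(u)(1-C\tau u)\,e^{cu^4/M}\big\}+C\tau\le G(u)+C\tau u. \tag{11}$$

*Step 2: $h^{d/4}\le M<a_0u^2$.* Fix a cube $E$ on which $k\ge c$. Under $P^\circ$, the number of points in $t-E$ is Poisson with mean $\ell\asymp M$. The centered contribution of all other points to $\sum_ik(t-s_i)$ is independent of this number and has variance at most $CM$. Since $M\le u\sqrt M$, Chebyshev's inequality gives

$$P^\circ\{Z(t)>u\}\ge\tfrac12\operatorname{Poi}_\ell(j)\ge\tfrac12e^{-\ell}(\ell/j)^j,\qquad j=\lceil Cu\sqrt M\,\rceil.$$

If $j=1$, this is at least $ch^{d/4}$. Otherwise, with $x=\sqrt M/u\le\sqrt{a_0}$,

$$\ell+j\log(j/\ell)\le Cu^2\{x^2+x\log(C/x)\}\le(d/3)\log(1/h),$$

provided that $a_0$ is small. In both cases $P^\circ\{Z(t)>u\}\ge h^{d/2}$. The set $T/h$ contains $ch^{-d}$ points at which the values of $Z$ are independent. By Lemma 2,

$$P_m(A_u)\le C\exp(-ch^{-d/2}). \tag{12}$$

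*Step 3: $M<h^{d/4}$.* Let $T_0$ be the cube obtained by moving each face of $T/h$ inward by 1. Since $Q_h(T_0)=p+O(\Delta)$, the probability that no draw falls in $T_0$ is at most $(1-p)^m+C\Delta$, uniformly in $m$.

Condition on the index and the position of the first draw in $T_0$. Each other draw falls within sup-distance 2 of it with probability at most $Ch^d$. If none does, then at some $t\in T/h$ we have $Z(t)\ge c/\sqrt M-C\sqrt M>u$. Therefore

$$P_m(A_u)\le(1-p)^m+C\Delta+Ch^{d/4}. \tag{13}$$

*Step 4: $m=n$.* Here $u^2z\le\tau$ and $L^d\nu(u)\le\tau$. By Lemmas 3 and 6(ii), the blocks contain no exit with $P^\circ$-probability at least $G(u)-C\tau u$. The rest of $T/h$ is covered by $O(\tau h^{-d})$ cells. By (5), it contains an exit with probability $O(\tau h^{-2\eta})=O(n^{-\beta})$. Together with Lemma 2 and (11), this gives

$$P_n(A_u)=G(u)+O(n^{-\beta}). \tag{14}$$

For $Q=F$, the left side is the distribution function of $S_n$ with $Ef_n$ in place of $f$ in the denominator. On $\Omega_n$, both $Ef_n$ and $f_n$ equal $f(1+O(\Delta))$ on $T$. Since $G'\le Cu$,

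$$P\{S_n\le u\}=G(u)+O(n^{-\beta}),\qquad P\{\widehat S_n\le u\}=G(u)+O(n^{-\beta}). \tag{15}$$

*Step 5: conclusion.* Take $Q=F_n$ on $\Omega_n$. Then (11)–(13) and (15) prove (1), in both versions, for $u\in\mathcal U$. Monotonicity and the values of $G$ at the ends of $\mathcal U$ extend it to all $u$.

Define $u_\pm\in\mathcal U$ by $G(u_\pm)=1-\alpha\pm C_2n^{-\beta}$, with $C_2$ large. On $\Omega_n$, (11)–(13) give $q_m\ge u_-$ for all $m\ge m_\alpha$, and (14) gives $q_n\le u_+$. Now (2) follows from (15).

Finally, let $m$ be fixed. On $\Omega_n$, with $P^*$-probability $(1-p)^m+o(1)$, no draw falls within sup-distance $h$ of $T$, and then $S_{mn}=O(h^{d/2})$. If $(1-p)^m>1-\alpha$, it follows that $q_m\to0$ on $\Omega_n$. But $\widehat S_n\to\infty$ in probability by (15). □

**PROOF OF THEOREM 2**

*Proof of part (i).* Fix $b>0$ and choose $u\in\mathcal U$ with $\Theta(u)=b$. Since $u^4/M\to\infty$, (11)–(13) give

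$$P^*\{S_{mn}\le u\}\le(1-p)^m+o(1)<1-\alpha\quad\text{on }\Omega_n.$$

Thus $q_m\ge u$, and by (15) the coverage is at least $e^{-b}-o(1)$. Let $b\downarrow0$.

*Proof of part (ii).* On $\Omega_n$ we have $q_m\ge u_-=u_*(1+o(1))$. For small $b>0$, the level $u=(1+b)u_*$ lies in $\mathcal U$ and makes the right side of (5) equal to $o(h^d)$. A union bound over the cells and Lemma 2 give $q_m\le(1+b)u_*$. □

**PROOF OF THEOREM 3**

*Proof of part (i).* By Lemma 1, (11) also holds in the studentized case. Suppose that $M<a_0u^2$. An empty window $t+[-1,1]^d$ produces an exit at $t$, and its $P^\circ$-probability is at least $e^{-CM}\ge h^{d/2}$ for small $a_0$. Hence (12) holds for all these $m$. We conclude as in Step 5.

*Proof of parts (ii) and (iii).* Take $u=u_*-1$, so that $G(u)\to0$. For bounded $z=\varepsilon u$, the first claim of Lemma 4 and Chernoff's inequality bound the probability that $Z^\circ$ exits in a given cell by

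$$Cu^{2d}\sum_\pm e^{-\Lambda^*(y(\pm z)\mp C\varepsilon)/\varepsilon^2}+Ce^{-u^2}\le e^{-u^2/2+\max_\pm g(\pm z)/\varepsilon^2+Cu}+Ce^{-u^2}.$$

Here we used that $|(\Lambda^*)'|\le Cz$ between 0 and $y(\pm z)$. The same bound holds at level $u-C\tau$.

In (iii) we have $z\asymp u^{-1/4}$. Since $\kappa_3=3\sqrt\lambda$ and $\kappa_4<15\lambda$, (4) gives $g(\pm z)\le-cz^4$.

In (ii) there is $z_1>0$ with $g(\pm z_1)<0$. Let $f_0$ be the value of $f$ on $T$, and take $m=\lceil u^2/(z_1^2f_0h^d)\rceil$. Then $z\to z_1$ uniformly over the cells.

In both cases $\max_\pm g(\pm z)/\varepsilon^2\le-cu^{3/2}$, while $h^{-d}e^{-u^2/2}=e^{O(u)}$. Summing over the cells and applying Lemmas 2 and 3 gives $P^*\{\widehat S_{mn}>u\}\to0$ on $\Omega_n$. Therefore $\widehat q_m\le u$, and by (15) the coverage is at most $G(u)+o(1)\to0$. □

## 3 Examples

### 3.1 Choosing $m$ from the data

By (2), any rule that selects some $m\ge m_\alpha$ gives a band with coverage at least $1-\alpha-O(n^{-\beta})$. This includes successive differences on any grid of such values.

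Finitely many replicates suffice. Suppose that $m\ge m_0$ is chosen from the data and from pilot re-samples. Draw $B$ fresh copies of $S_{mn}$, and use the $j$-th smallest as the critical value. Represent the copies as quantile transforms of independent uniform variables. The $j$-th uniform order statistic has mean $j/(B+1)$, so (1) shows that the coverage is at least

$$\frac j{B+1}-(1-p)^{m_0}-O(n^{-\beta}).$$

If $\sqrt{nh^d}\sup_T|Ef_n-f|=O(n^{-c})$, as under polynomial undersmoothing, then by (15) these coverage statements hold for $f$ itself, possibly with a smaller $\beta$.

### 3.2 Kernels for which studentizing is safe

Let $d=1$, and let $K$ be a log-concave density satisfying (B), such as the triweight kernel. We check the conditions of Theorem 3(i). Put $Y=K(U)$, where $U$ has density $K$, so that $EY=\lambda$ and $EY^2=\mu_3$.

The length $l(s)$ of $\{K>e^{-s}\}$ is concave in $s>-\log\max K$. Hence the density $l'(-\log y)$ of $Y$ on $(0,\max K)$ is nondecreasing. It follows that $\max K\le2\lambda$, and that the distribution function of $Y$ crosses that of the uniform law on $(0,2\lambda)$ at most once, from below. The means agree, so $Y$ is smaller than this uniform law in the convex order. Therefore $\mu_3\le4\lambda^2/3$, and for $\theta>0$

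$$Ee^{-\theta Y}\le\frac{1-e^{-2\lambda\theta}}{2\lambda\theta}\le\frac1{1+\lambda\theta}<(1+2\lambda\theta)^{-1/2}.$$

For $0<x<1$ we have $-I'(x)=\theta$, where $x=Ee^{-\theta Y}$. The last display gives $-I'(x)<(x^{-2}-1)/(2\lambda)=-J'(x)$. Integrating over $(x,1)$ yields $I(x)<J(x)=J(1/x)$, as required.

### 3.3 Kernels for which studentizing fails

Let $K_0$ be an even $C^\infty$ density with compact support, close in $L^2\cap L^4$ to the indicator of $[-1/2,1/2]^d$. Put

$$K(x)=aK_0(x)+(1-a)b^dK_0(bx),\qquad 1/4\le a\le1/2.$$

As $b\to0$ we have $\int K^j\to a^j\int K_0^j$ for $j\ge2$, uniformly in $a$. So $\mu_3/\lambda^2$ and $\mu_4/\lambda^3$ can be made uniformly as close as we wish to $1/a$ and $1/a^2$. By continuity, some $a$ near $1/3$ gives $\mu_3=3\lambda^2$, and then $\mu_4/\lambda^3$ is near $9<15$.

Rescaling $K$ to have support in $[-1,1]^d$ changes neither ratio. The resulting even, nonnegative, smooth kernel satisfies the conditions of Theorem 3(iii). By (4), it also satisfies the kernel condition of Theorem 3(ii).

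**Concluding Remarks.** A small re-sample makes the bootstrap field behave like Poisson noise. For the non-studentized statistic, the heavier tail of this noise more than compensates for the lighter one at the levels that matter for a band. Under (A)–(C), any size $m\ge m_\alpha$ therefore preserves coverage up to $O(n^{-\beta})$, although very small sizes give very wide bands. The exponent $\beta$ produced by the proof is small, and we have not tried to optimize it. We have not treated less smooth kernels, such as the uniform and Epanechnikov kernels, or the borderline cases left by Theorem 3.

## References

Adler, R.J., Taylor, J.E., 2007. Random Fields and Geometry. Springer, New York.

Bickel, P., Rosenblatt, M., 1973. On some global measures of the deviations of density function estimates. Ann. Statist. 1, 1071-1095.

Bickel, P., Sakov, A., 2008. On the choice of m in the m out of n bootstrap and confidence bounds for extrema. Statistica Sinica 18, 967-985.

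Chamandy, N., Worsley, K.J., Taylor, J., Gosselin, F., 2008. Tilted Euler characteristic densities for central limit random fields, with application to "bubbles". Ann. Statist. 36, 2471-2507.

Chernozhukov, V., Chetverikov, D., Kato, K., 2014. Anti-concentration and honest, adaptive confidence bands. Ann. Statist. 42, 1787-1818.

Deheuvels, P., Mason, D.M., 1992. Functional laws of the iterated logarithm for the increments of empirical and quantile processes. Ann. Probab. 20, 1248-1287.

Deng, H., 2020. Slightly conservative bootstrap for maxima of sums. arXiv:2007.15877.

Hall, P., 1991. On convergence rates of suprema. Probab. Theory Related Fields 89, 447-455.

Konakov, V.D., Piterbarg, V.I., 1984. On the convergence rate of maximal deviation distribution for kernel regression estimates. J. Multivariate Anal. 15, 279-294.

Mojirsheibani, M., 2021. A note on the performance of bootstrap kernel density estimation with small re-sample sizes. Statist. Probab. Lett. 178.

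Neumann, M.H., 1998. Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations. Ann. Statist. 26, 2014-2048.

Rabinowitz, D., Siegmund, D., 1997. The approximate distribution of the maximum of a smoothed Poisson random field. Statistica Sinica 7, 167-180.

Romano, J.P., Shaikh, A.M., 2012. On the uniform asymptotic validity of subsampling and the bootstrap. Ann. Statist. 40, 2798-2822.
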